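\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{question}{Question}

\newcommand{\Rev}{\Theta_{\mathsf{REV}}}
\newcommand{\wfin}[1]{\omega_{\mathrm{fin}}^{\mathsf{#1}}}
\newcommand{\wco}[1]{\omega_{\mathrm{co}}^{\mathsf{#1}}}

\title{Two Limits on Bounding the Graph Capacity\\ with Operators and Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meiburg proposed to approach the Shannon capacity of a graph from below with finite automata, and from above with a noncommutative sum-of-squares hierarchy. He conjectured that the operator program behind the hierarchy has equal tensor-product (finite-dimensional) and commuting values. We disprove this for every graph with an edge, both for the program as printed and after correcting one of its constraints. The corrected program has finite-dimensional value at most the capacity, but its commuting value is the number of vertices. For a non-complete graph, no polynomial constraints on uniformly bounded operators can bring the same objective below that number while admitting all reversible codes. We also determine how fast automata converge from below on one explicit graph with 126 vertices. The best automaton with $d$ states, whether reversible, deterministic, nondeterministic or quantum, misses its capacity by order $1/\log^2 d$.
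\end{abstract}

\section{Introduction}
Let $G$ be a graph whose $k$ vertices are the input letters of a channel, with an edge between two letters when the receiver might confuse them. A zero-error code of length $n$ is an independent set in the strong power $G^{\boxtimes n}$, and the best achievable growth is the Shannon capacity \cite{Shannon},
\[
\Theta(G)=\sup_{n\ge1}\alpha\big(G^{\boxtimes n}\big)^{1/n}.
\]

The classical upper bounds, due to Lov\'asz \cite{Lovasz} and Haemers \cite{Haemers}, are not always tight. Short codes can be far from the supremum \cite{AL}, and it need not be attained at any length \cite{GW}. Charpenay and Le Treust \cite{CLT} studied codes generated by automata, which attain the capacity of $C_5\sqcup K_1$ although no block code does. Recently Chen et al.\ \cite{Chen} constructed, for every integer $s\ge0$, a graph with $\alpha(G^{\boxtimes n})\asymp\Theta(G)^n n^{-s/2}$.

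Meiburg \cite{Meiburg} used automata to bound $\Theta$ from both sides. Enumerating automata gives lower bounds that converge, at a speed he left open. For upper bounds, he replaced the transition matrices of a reversible automaton by operators subject to polynomial constraints. The sum-of-squares hierarchy \cite{PNA} bounds the commuting operator value of such a program. His Conjecture~1 states that this equals the tensor-product value, the limit of a search over finite dimensions, and he proposed it as a route to computing $\Theta$.

We show how far each side can go. The conjecture fails for every graph with an edge (Theorem~\ref{thm:false}). One constraint of the printed program points in the wrong direction, so we treat both that program and its correction. For the corrected program the failure is as large as possible:
\[
\text{finite-dimensional value}\le\Theta(G),\qquad \text{commuting value}=k.
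\]
Thus no level of its hierarchy improves on the size of the alphabet. The reason is that there are correct, nearly optimal reversible codes in which almost every state accepts every letter. These exist for every non-complete graph, and they defeat any other system of polynomial constraints on uniformly bounded operators that keeps the objective and admits such codes (Theorem~\ref{thm:norepair}).

On the other side, we give a 126-vertex graph $H$ on which the best rate $\Theta_d(H)$ of a $d$-state automaton satisfies
\[
\Theta(H)-\Theta_d(H)\asymp\frac1{\log^2 d}
\]
(Theorem~\ref{thm:states}). Coming within $\epsilon$ of the capacity therefore takes a number of states exponential in $\epsilon^{-1/2}$. Quantum automata need this many, and reversible automata need no more. The examples of \cite{Chen} with $s\ge1$ already imply that finite automata can miss the capacity, but a polynomial loss in $\alpha(G^{\boxtimes n})$ directly yields only a state bound polynomial in $1/\epsilon$; see the remark after Lemma~\ref{lem:factors}. Neither of our results decides whether $\Theta$ is computable.

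\section{Automata and Operators}
Throughout, $V=V(G)$ and $k=|V|$. We write $g\sim h$ for adjacent letters and $g\simeq h$ for letters that are equal or adjacent. Two words of equal length are \emph{confusable}, $w\simeq w'$, if $w_i\simeq w'_i$ for all $i$. A language $L\subseteq V^*$ is \emph{distinguishable} if no two distinct words in it are confusable. Its \emph{growth rate} is $\limsup_n|L(n)|^{1/n}$, where $L(n)=L\cap V^n$.

\subsection{Reversible Codes}
A \emph{reversible automaton} is a set $Q$ of states, possibly infinite, on which each letter acts by a partial injection $s\mapsto s\cdot g$. It is \emph{safe} if two distinct confusable words never lead from a common state to a common state.

\begin{definition}
A \emph{code automaton} for $G$ is a finite, strongly connected, reversible automaton with a base state, such that the language of words leading from the base state back to itself is distinguishable.
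\end{definition}

A code automaton is safe, since a common prefix and suffix would extend an offending pair to two accepted words. Its growth rate is the Perron eigenvalue of the sum of its transition matrices. The \emph{reversible capacity} $\Rev(G)$ is the supremum of these growth rates. This agrees with the definition in \cite{Meiburg}, because the reduction to one component in Theorems 4--6 there preserves reversibility.

\subsection{Two Programs}
The variables are operators $X_g,Y_g$ for $g\in V$, called $U_{g,0}$ and $U_{0,g}$ in \cite{Meiburg}, and operators $S,D,F$. Put $U_{g,h}=X_gY_h$. Both programs require
\begin{gather}
X_gY_h=Y_hX_g,\qquad X_gX_g^\dagger\preceq I,\qquad S=S^\dagger,\qquad S^2=I,\qquad SX_gS=Y_g,\label{eq:basic}\\
D\preceq F\text{ are orthogonal projectors commuting with }S,\label{eq:proj}\\
DU_{g,g}D=U_{g,g}D\quad(g\in V),\label{eq:diag}\\
FU_{g,h}D=0\quad(g\sim h).\label{eq:edge}
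\end{gather}
The \emph{printed program} $\mathsf P$ adds \eqref{eq:P}, and the \emph{corrected program} $\mathsf C$ adds \eqref{eq:C} instead:
\begin{align}
FU_{g,h}F&=U_{g,h}F\quad(g\simeq h),\label{eq:P}\tag{P}\\
FU_{g,h}F&=FU_{g,h}\quad(g\simeq h).\label{eq:C}\tag{C}
\end{align}
The objective, as in \cite[Section 6.3 and Appendix C]{Meiburg}, is to maximize a real eigenvalue of
\[
R=D\Big(\sum_gU_{g,g}\Big)D.
\]

Program $\mathsf P$ is the one in \cite[Sections 6.2--6.3]{Meiburg}. There, \eqref{eq:diag}, \eqref{eq:edge} and \eqref{eq:P} appear in conjugated form. The forms are equivalent: for a projector $\Pi$, we have $\Pi ZZ^\dagger\Pi=ZZ^\dagger$ iff $\Pi Z=Z$, and $\Pi ZZ^\dagger\Pi=0$ iff $\Pi Z=0$. We take \eqref{eq:proj} and the contraction condition from the list in Appendix~B of that paper, since the indices of the latter are transposed in its Section~6.2. All our examples also satisfy the partial isometry conditions on that list, and in all of them $X_g^\dagger$ commutes with $Y_h$.

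\begin{definition}
For either program, $\omega_{\mathrm{fin}}(G)$ is the supremum of the objective over solutions on a finite-dimensional space $\mathcal A\otimes\mathcal B$, with the $X_g$ acting on $\mathcal A$ and the $Y_g$ on $\mathcal B$. The \emph{commuting value} $\omega_{\mathrm{co}}(G)$ is the supremum over solutions on arbitrary Hilbert spaces.
\end{definition}

The conjecture of \cite[Section 6.5]{Meiburg} is that $\omega_{\mathrm{fin}}=\omega_{\mathrm{co}}$. Every level of the sum-of-squares hierarchy is at least $\omega_{\mathrm{co}}$.

The correction is needed because $F$ is meant to mark the pairs of states that can \emph{reach} the diagonal \cite[Algorithm 1]{Meiburg}. That set is closed under taking predecessors, which is \eqref{eq:C}, whereas \eqref{eq:P} closes it under taking successors.

To make this precise, take a reversible automaton and let $T_g\ket s=\ket{s\cdot g}$ on $\ell^2(Q)$, with $T_g\ket s=0$ if the transition is undefined. Its \emph{standard operators} on $\ell^2(Q)\otimes\ell^2(Q)$ are
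\[
X_g=T_g\otimes I,\qquad Y_g=I\otimes T_g,\qquad S=\text{swap},\qquad D=\sum_s\ket{s,s}\bra{s,s}.
\]

\begin{lemma}\label{lem:safe}
The standard operators of a safe reversible automaton extend to a solution of $\mathsf C$.
\end{lemma}
\begin{proof}
Call $(s,s')$ final if $s\cdot w$ and $s'\cdot w'$ are defined and equal for some $w\simeq w'$, possibly empty. Let $F$ project onto the final pairs. Conditions \eqref{eq:basic}--\eqref{eq:diag} are immediate. If $g\sim h$, safety says that $(s\cdot g,s\cdot h)$ is not final, which gives \eqref{eq:edge}. If $g\simeq h$ and $(s\cdot g,s'\cdot h)$ is final, then so is $(s,s')$. Hence $FU_{g,h}(I-F)=0$, which is \eqref{eq:C}.
\end{proof}

\section{Finite Dimensions}
We first bound the finite-dimensional values. The proof does not rely on the soundness argument in \cite[Section 6.4]{Meiburg}. It adapts the familiar device of coloring a graph by the vectors that represent it over a finite field (compare \cite{Peeters}).

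\begin{theorem}\label{thm:fin}
For every graph $G$,
\[
\wfin P(G)=\alpha(G),\qquad \Rev(G)\le\wfin C(G)\le\Theta(G).
\]
\end{theorem}
\begin{proof}
For a lower bound on $\mathsf P$, work in dimension one, with $S=D=F=1$ and with $X_g=Y_g$ the indicator of a maximum independent set. For $\mathsf C$, apply Lemma~\ref{lem:safe} to a code automaton, noting that $R$ acts on the range of $D$ as $\sum_gT_g$.

For the upper bounds, let $t>0$ be rational, and suppose that a solution on $\mathbb C^r$ has $R\psi=\lambda\psi$ with $\|\psi\|=1$ and $\lambda>t$. We will not use the tensor structure. The existence of such data is a first-order statement about the reals with rational coefficients. By Tarski's transfer principle it also holds over the real algebraic numbers. So we may assume that the entries of $X_g,Y_g,\psi$ and $\psi^\dagger$ lie in a number field $K$, of degree $e$ and with ring of integers $\mathcal O$.

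For $w\in V^n$ put $X_w=X_{w_n}\cdots X_{w_1}$, define $Y_w$ likewise, and let
\[
m(w,w')=\psi^\dagger X_wY_{w'}\psi=\psi^\dagger U_{w_n,w'_n}\cdots U_{w_1,w'_1}\psi .
\]
Since $\lambda\ne0$ we have $D\psi=\psi$, and \eqref{eq:diag} gives $\sum_gU_{g,g}\psi=\lambda\psi$. Therefore $\sum_wm(w,w)=\lambda^n$. Each term has modulus at most one, so
\[
E_n=\{w\in V^n:m(w,w)\ne0\}\quad\text{has size at least }t^n.
\]

\emph{Coloring $E_n$.} Choose a positive integer $q$ that clears the denominators of all the entries above. The row vector $a_w=q^{n+1}\psi^\dagger X_w$ and the column vector $b_w=q^{n+1}Y_w\psi$ have entries in $\mathcal O$. Under every embedding of $K$ into $\mathbb C$, the number $a_wb_w$ has modulus at most $C^n$, with $C$ independent of $n\ge1$ and $w$. For $w\in E_n$, its norm is thus a nonzero integer of modulus at most $C^{en}$. By Chebyshev's estimate, the product of the primes up to $x$ grows exponentially in $x$. Hence some prime $p_w\le C'n$ does not divide this norm, and so $a_wb_w\notin p_w\mathcal O$.

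Color $w$ by the pair $(p_w,\ b_w\bmod p_w\mathcal O)$. There are at most $(C'n)^{er+1}$ colors. If $w$ and $w'$ have the same color, then $a_wb_{w'}\equiv a_wb_w\not\equiv0$, so
\begin{equation}\label{eq:color}
m(w,w')\ne0.
\end{equation}

\emph{Program $\mathsf C$.} Let $w=ugv$ and $w'=uhv'$ be distinct confusable words, with $g\sim h$. The common prefix $u$ keeps $\psi$ in the range of $D$, by \eqref{eq:diag}. Then $U_{g,h}$ sends it into $\ker F$, by \eqref{eq:edge}, and the remaining letters keep it there, by \eqref{eq:C}. Since $F\psi=\psi$, we get $m(w,w')=0$. By \eqref{eq:color}, each color class is distinguishable and has at most $\Theta(G)^n$ words. Thus $t^n\le(C'n)^{er+1}\Theta(G)^n$ for all $n$, and $t\le\Theta(G)$.

\emph{Program $\mathsf P$.} For $g\sim h$, conditions \eqref{eq:proj}, \eqref{eq:P} and \eqref{eq:edge} give
\[
U_{g,h}D=U_{g,h}FD=FU_{g,h}FD=FU_{g,h}D=0.
\]
So $m(w,w')=0$ whenever the first differing letters of $w$ and $w'$ are adjacent. In the prefix tree of a color class, the letters leaving any node therefore form an independent set. The class has at most $\alpha(G)^n$ words, and $t\le\alpha(G)$.
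\end{proof}

In particular $\wfin P(C_5)=2$, so the printed program excludes the reversible code of rate $\sqrt5$ in \cite[Appendix A]{Meiburg}. The corrected program has the intended behavior in finite dimensions.

\section{The Commuting Value}
\subsection{The Printed Program}
\begin{theorem}\label{thm:printed}
For every graph $G$, we have $\wco P(G)\ge\sqrt{\alpha(G)^2+k-\alpha(G)}$.
\end{theorem}
\begin{proof}
Partition $V$ into classes $I_1,\dots,I_r$, of which one is a maximum independent set and the rest are singletons. Put $\sigma=\sum_i|I_i|^2=\alpha(G)^2+k-\alpha(G)$. The states of our automaton are the finite words over $\{1,\dots,r\}$. A letter $g\in I_i$ takes the state $iu$ to $u$, and is undefined on states that do not begin with $i$. This is reversible.

Take the standard operators and $F=D$. Adjacent letters lie in different classes, so $U_{g,h}D=0$ for $g\sim h$, and all constraints of $\mathsf P$ hold. For $0<\lambda<\sqrt\sigma$, let
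\[
\psi=\sum_uc_u\ket{u,u},\qquad c_u=\prod_j\frac{\lambda|I_{u_j}|}{\sigma}.
\]
Then $\|\psi\|^2=\sum_{n\ge0}(\lambda^2/\sigma)^n<\infty$. The coefficient of $\ket{u,u}$ in $R\psi$ is $\sum_i|I_i|c_{iu}=\lambda c_u$, so $\lambda$ is an eigenvalue.
\end{proof}

\subsection{Codes That Rarely Reject}
\begin{definition}
The \emph{defect} of a finite reversible automaton is the largest fraction of its states on which a single letter is undefined.
\end{definition}

A code automaton of defect zero would have growth rate $k$. One might expect a small defect to force a growth rate near $k$, but it does not.

Identify $V$ with $\mathbb Z_k$ in any way. The \emph{adder} of length $\ell$ has states $(x,t)$, with $x\in\mathbb Z_k^\ell$ and $0\le t\le\ell$, and transitions
\[
(x,t)\cdot g=(x+g\,e_{t+1},\ t+1)\qquad(t<\ell),
\]
where $e_i$ is the $i$th unit vector. It is reversible and has defect $1/(\ell+1)$. Distinct words lead from a given state to distinct states, so it is safe for every graph on $V$. We now build it into a good code.

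\begin{theorem}\label{thm:defect}
If $G$ is not complete and $\epsilon>0$, then $G$ has code automata of arbitrarily small defect with growth rate greater than $\Rev(G)-\epsilon$.
\end{theorem}
\begin{proof}
Choose a code automaton with states $Q$, base state $s_0$ and language $L$, and a length $n_0\ge1$, such that $L(n_0)$ is nonempty and $|L(n_0)|^{1/n_0}>\Rev(G)-\epsilon$. Let $a,b$ be distinct nonadjacent letters. For large $\ell$, put $n=n_0\ell^2$ and $m=\lceil\ell\log_2k\rceil$, and fix an injection $\beta:\mathbb Z_k^\ell\to\{a,b\}^m$. The new automaton cycles through four stages. The third is the rewinding device of \cite[Section 5.1]{Meiburg}.
\begin{enumerate}
\item \emph{Load.} The states are the prefixes of the words $\beta(x)$. Reading a letter appends it, provided the result is again such a prefix. The full word $\beta(x)$ is identified with the adder state $(x,0)$.
\item \emph{Add.} This stage is the adder of length $\ell$.
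\item \emph{Unload.} The states are the suffixes of the words $\beta(y)$, with the full word identified with the adder state $(y,\ell)$. Only the first letter of the suffix can be read, and reading it deletes it.
\item \emph{Run.} The states are the pairs $(s,t)$, $0\le t\le n$, such that some word of $L(n)$ reaches $s\in Q$ after $t$ letters. A letter $g$ takes $(s,t)$ to $(s\cdot g,t+1)$ if that is a state. We identify $(s_0,0)$ with the empty suffix and $(s_0,n)$ with the empty prefix. The latter is the new base state.
\end{enumerate}
Within each stage the letters act by partial injections. At each state, all incoming transitions belong to one stage, and so do all outgoing transitions. The automaton is therefore reversible. Every state lies on a cycle through the base state, and the language is
\[
\big\{\beta(x)\;w\;\beta(x+w)\;z\ :\ x,w\in\mathbb Z_k^\ell,\ z\in L(n)\big\}^*.
\]
Two confusable blocks have the same $x$ and the same $x+w$, because $a\not\simeq b$. So they have the same $w$. They also have the same $z$, because $L$ is distinguishable. Hence this is a code automaton.

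Since $L$ is closed under concatenation, the growth rate is at least $|L(n_0)|^{\ell^2/(2m+\ell+n_0\ell^2)}$, which tends to $|L(n_0)|^{1/n_0}$. Every letter is defined on the $\ell k^\ell$ adder states with $t<\ell$. The other states number at most
\[
2\cdot2^{m+1}+(n+1)|Q|\le8k^\ell+(n_0\ell^2+1)|Q|.
\]
As $k\ge2$, the defect is $O(1/\ell)$.
\end{proof}

\subsection{Passing to the Limit}
A small defect makes $k$ an approximate eigenvalue of $R$, even when all true eigenvalues are much smaller. In a limit it becomes exact. The gap between exact and approximate finite-dimensional solutions is also the mechanism in Slofstra's work on quantum correlations \cite{Slofstra}, and the limit we use is the standard ultraproduct.

By a \emph{polynomial system} we mean any family of constraints $p=0$ or $p\succeq0$, where each $p$ is a noncommutative polynomial in some operator variables and their adjoints. The variables include $X_g,Y_g$ and $D$. A family of solutions is \emph{uniformly bounded} if each variable has bounded norm across the family.

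\begin{lemma}\label{lem:limit}
Take a sequence of finite reversible automata with defects $\delta_j\to0$. Suppose their standard $X_g,Y_g,D$ extend to a uniformly bounded family of solutions of a polynomial system. Then the system has a solution with unit vectors $\Omega$ and $\Phi$ such that, for all $g$,
\[
D\Omega=U_{g,g}\Omega=\Omega,\qquad X_g\Phi=Y_g\Phi=\Phi.
\]
In particular $R\Omega=k\Omega$.
\end{lemma}
\begin{proof}
Let $Q_j$ be the $j$th state set, and put
\[
\Omega_j=|Q_j|^{-1/2}\sum_s\ket{s,s},\qquad\Phi_j=|Q_j|^{-1}\sum_{s,s'}\ket{s,s'}.
\]
Then $D\Omega_j=\Omega_j$. Each of $\|U_{g,g}\Omega_j-\Omega_j\|^2$, $\|X_g\Phi_j-\Phi_j\|^2$ and $\|Y_g\Phi_j-\Phi_j\|^2$ equals the fraction of states outside the image of $g$. By injectivity this is at most $\delta_j$.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Give the bounded sequences $(\xi_j)$ of vectors the form $\lim_{\mathcal U}\langle\xi_j,\eta_j\rangle$, divide out the null vectors, and complete. A bounded sequence of operators acts on this Hilbert space coordinatewise. The action is a unital $*$-homomorphism, so it preserves polynomial equations and positivity. Our sequence of solutions thus gives a solution, and the classes of $(\Omega_j)$ and $(\Phi_j)$ are the required vectors.
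\end{proof}

\begin{theorem}\label{thm:false}
For every graph, $\wco C(G)=k$. If $G$ has an edge, then
\[
\wfin P(G)<\wco P(G)\qquad\text{and}\qquad\wfin C(G)<\wco C(G).
\]
\end{theorem}
\begin{proof}
Every solution has $\|R\|\le k$. Lemmas~\ref{lem:safe} and~\ref{lem:limit}, applied to the adders, give a solution of $\mathsf C$ with eigenvalue $k$. If $G$ has an edge, then $k-1$ cliques cover $V$, so $\alpha(G)\le\Theta(G)\le k-1$. Now apply Theorems~\ref{thm:fin} and~\ref{thm:printed}.
\end{proof}

One could instead allow infinite-dimensional factors in the tensor-product value. We do not claim a separation under that reading, but it does not rescue the algorithm. The automaton of Theorem~\ref{thm:printed} is safe and its operators act on a tensor product, so both programs would then have tensor-product value at least $\sqrt2$ on $K_2$, whose capacity is $1$.

The natural response to a weak relaxation is to add constraints that every code satisfies. This cannot work, even if we keep only nearly optimal codes and let the constraints depend arbitrarily on $G$.

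\begin{theorem}\label{thm:norepair}
Let $G$ be a non-complete graph and $\epsilon>0$. Suppose a polynomial system has a uniformly bounded family of solutions extending the standard $X_g,Y_g,D$ of all code automata with growth rate greater than $\Rev(G)-\epsilon$. Then it has a solution in which $k$ is an eigenvalue of $R$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:limit} to the automata of Theorem~\ref{thm:defect}.
\end{proof}

The other objectives suggested in \cite[Section 4 and Appendix B]{Meiburg} fare no better. A vector fixed by a contraction is fixed by its adjoint, so $\Omega$ has eigenvalue $k$ for $(R+R^\dagger)/2$. The vector $\Phi$ has eigenvalue $k$ for $\sum_gX_g$ and $\sum_gU_{g,g}$, and eigenvalue $k^2$ for $\sum_{g,h}U_{g,h}$. The Hermitian reformulation $RP=P^2$ of \cite[Appendix C]{Meiburg} is satisfied by $P=k\,\Omega\Omega^\dagger$.

\section{Counting States}
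We turn to the search from below. Let $A$ be the graph on the 63 nonzero vectors of even weight in $\mathbb F_2^7$, with distinct $x,y$ adjacent when $x\cdot y=0$. This is the symplectic graph whose capacity was found by Peeters \cite{Peeters}; see also \cite{Leung}. Our example is its disjoint union with its complement,
\[
H=A\sqcup\overline A.
\]
Write $\bar x$ for the copy of $x$ in $\overline A$. The \emph{pattern} of a word records $+1$ for each letter from $A$ and $-1$ for each letter from $\overline A$. Confusable words have the same pattern. All we need to know about $A$, besides its order, is that unbalanced patterns carry few codewords.

\begin{lemma}\label{lem:pattern}
A distinguishable set of words over $H$ with a common pattern $\tau\in\{\pm1\}^n$ has size at most
\[
63^{n/2}\,(7/9)^{|\tau_1+\dots+\tau_n|/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:graph}, and its method is known. Hu, Tamo and Shayevitz \cite{HTS} combine the same classical bounds on disjoint unions, and Chen et al.\ \cite{Chen} obtain their finite-length losses by counting letters of each kind.

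\subsection{A Stack}
Alon \cite{Alon} showed that the disjoint union of an $N$-vertex graph and its complement has capacity at least $2\sqrt N$, by pairing each letter with its copy. A stack carries out this pairing reversibly.

\begin{theorem}\label{thm:stack}
We have $\Theta(H)=2\sqrt{63}$. For every $h\ge1$, there is a code automaton for $H$ with at most $64^h$ states and growth rate $\Theta(H)\cos\frac\pi{h+2}$.
\end{theorem}
\begin{proof}
The states are the stacks of at most $h$ vertices of $A$, and the base state is the empty stack. The letter $x$ pushes $x$ if there is room. The letter $\bar x$ pops the stack if $x$ is on top. This automaton is reversible and strongly connected, and has $\sum_{i\le h}63^i\le64^h$ states.

Two confusable accepted words have the same pattern, so they match pushes to pops in the same way. At a matched pair of positions they carry $(x,\bar x)$ and $(y,\bar y)$, with $x\simeq y$ in both $A$ and $\overline A$. This forces $x=y$, so the words are equal.

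The stack height walks on a path with $h+1$ vertices, whose largest eigenvalue is $2\cos\frac\pi{h+2}$. Each closed walk of length $2j$ from height zero carries $63^j$ words. The growth rate is therefore $2\sqrt{63}\cos\frac\pi{h+2}$, and $\Theta(H)\ge2\sqrt{63}$. Summing Lemma~\ref{lem:pattern} over the $2^n$ patterns gives the reverse inequality.
\end{proof}

\subsection{A Matching Bound}
One definition lets us treat all the automaton models together.

\begin{definition}
A language $L$ has \emph{dimension at most $d$} if, over some field, there are $d\times d$ matrices $M_g$, a row vector $u$ and a column vector $v$ such that $w\in L$ iff $uM_wv\ne0$. Here $M_w=M_{w_1}\cdots M_{w_n}$.
\end{definition}

The language of a deterministic or nondeterministic automaton with $d$ states has dimension at most $d$: count accepting paths over $\mathbb R$. The language accepted with nonzero probability by a quantum automaton \cite{KW} with $d$ basis states has dimension at most $d^2+1$: track the unnormalized density matrix and the accumulated acceptance probability.

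The next lemma is the usual spanning argument for rational series \cite{BR}. A \emph{factor} of a word is a block of consecutive letters.

\begin{lemma}\label{lem:factors}
If $L$ is distinguishable and has dimension at most $d$, then the set $W$ of factors of its words is a union of at most $d^2$ distinguishable languages.
\end{lemma}
\begin{proof}
Choose at most $d$ words $p_i$ such that the vectors $uM_{p_i}$ span all vectors $uM_p$. Likewise choose at most $d$ words $q_j$ for the vectors $M_qv$. If $w\in W$, then $uM_pM_wM_qv\ne0$ for some $p,q$. By bilinearity, $p_iwq_j\in L$ for some $i,j$. Each language $\{w:p_iwq_j\in L\}$ is distinguishable.
\end{proof}

Since $|W(n)|$ is submultiplicative, the growth rate $\lambda$ of $L$ satisfies $\lambda^n\le d^2\alpha(G^{\boxtimes n})$ for all $n$. If $\alpha(G^{\boxtimes n})$ falls short of $\Theta(G)^n$ by a polynomial factor, this gives a gap that is only inverse polynomial in $d$. To do better, we choose where to cut each word according to its pattern. A cut costs a factor $d^2$, which is repaid once the piece has imbalance of order $\log d$. A typical pattern reaches that imbalance every $\log^2d$ letters or so.

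\begin{theorem}\label{thm:lower}
Let $L$ be a distinguishable language over $H$ of dimension at most $d$, and let $h=\lceil8\ln(2d^2)\rceil$. Then, for all $n$,
\[
|L(n)|\le2d^2\Big(\Theta(H)\cos\frac\pi{3h}\Big)^n.
\]
\end{theorem}
\begin{proof}
Since $\ln(9/7)>1/4$, we have $d^2(7/9)^{h/2}\le1/2$. Read a pattern $\tau\in\{\pm1\}^n$ from the left, and cut it whenever the sum since the previous cut reaches $h$ or $-h$. This produces $J(\tau)$ complete pieces and one remainder, possibly empty.

By Lemmas~\ref{lem:pattern} and~\ref{lem:factors}, a complete piece of length $r$ is the pattern of at most $d^2(7/9)^{h/2}63^{r/2}\le\frac12\,63^{r/2}$ words of $W$. A remainder of length $r$ is the pattern of at most $d^2\,63^{r/2}$. A word of $L$ with pattern $\tau$ is determined by its factors on the pieces, so there are at most $d^2\,63^{n/2}\,2^{-J(\tau)}$ such words. Summing over patterns,
\begin{equation}\label{eq:sum}
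|L(n)|\le d^2\,\Theta(H)^n\;\mathbb E\big[2^{-J(\tau)}\big],
\end{equation}
where $\tau$ is uniformly random.

After $t$ signs, let $J_t$ be the number of complete pieces, and let $Z_t\in(-h,h)$ be the sum since the last cut. Put
\[
\theta=\frac\pi{3h},\qquad N_t=2^{-J_t}\cos(\theta Z_t).
\]
Then $N_{t+1}=2^{-J_t}\cos\big(\theta(Z_t+\tau_{t+1})\big)$. This is clear when no cut occurs. When a cut occurs, both sides equal $2^{-J_t-1}$, because $\cos(\theta h)=1/2$. Averaging over the next sign gives
\[
\mathbb E[N_{t+1}\mid\tau_1,\dots,\tau_t]=N_t\cos\theta,
\]
so $\mathbb E[N_n]=\cos^n\theta$. Finally $\cos(\theta Z_n)\ge1/2$, so $\mathbb E[2^{-J(\tau)}]\le2\cos^n\theta$. Substitute this into \eqref{eq:sum}.
\end{proof}

\begin{theorem}\label{thm:states}
Fix one of the following models: reversible, deterministic, nondeterministic or quantum finite automata. Let $\Theta_d(H)$ be the supremum of the growth rates of distinguishable languages over $H$ accepted in that model with at most $d$ states. There are constants $c,C>0$ such that, for all sufficiently large $d$,
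\[
\frac c{\log^2d}\le\Theta(H)-\Theta_d(H)\le\frac C{\log^2d}.
\]
\end{theorem}
\begin{proof}
In every model the language has dimension at most $d^2+1$. Since $1-\cos x\asymp x^2$ near zero, Theorem~\ref{thm:lower} gives the left inequality. For the right inequality, use Theorem~\ref{thm:stack} with $h=\log_{64}d-O(1)$. Its automaton belongs to all three classical models. It becomes a quantum automaton, larger by a constant factor, when its partial injections are completed to permutations using rejecting states, as in \cite[Section 6.1]{Meiburg}.
\end{proof}

The same bounds hold if quantum automata count each word with its acceptance probability, as in the unitary capacity of \cite{Meiburg}. This weighting can only lower the rate, and the stack accepts each of its words with probability one. We do not know whether $H$ is the worst case.

\begin{question}
For deterministic automata, does every graph satisfy $\Theta(G)-\Theta_d(G)=O(1/\log^2d)$, with a constant depending on $G$?
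\end{question}

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. The Shannon capacity of a union. \emph{Combinatorica} 18 (1998), 301--310.
\bibitem{AL} N. Alon and E. Lubetzky. The Shannon capacity of a graph and the independence numbers of its powers. \emph{IEEE Trans. Inform. Theory} 52 (2006), 2172--2176.
\bibitem{BR} J. Berstel and C. Reutenauer. \emph{Noncommutative Rational Series with Applications}. Cambridge University Press, 2011.
\bibitem{CLT} N. Charpenay and M. Le Treust. Variable-length coding for zero-error channel capacity. arXiv:2001.03523, 2020.
\bibitem{Chen} S. Chen, S. Chen, Z. Liang, S. Mao and J. Zuoning. Shannon capacity of finite graphs: from finite codes to product laws. arXiv:2612.24294, 2026.
\bibitem{GW} F. Guo and Y. Watanabe. On graphs in which the Shannon capacity is unachievable by finite product. \emph{IEEE Trans. Inform. Theory} 36 (1990), 622--623.
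\bibitem{Haemers} W. Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25 (1979), 231--232.
\bibitem{HTS} S. Hu, I. Tamo and O. Shayevitz. A bound on the Shannon capacity via a linear programming variation. arXiv:1804.05529, 2018.
\bibitem{KW} A. Kondacs and J. Watrous. On the power of quantum finite state automata. \emph{Proc. 38th FOCS} (1997), 66--75.
\bibitem{Leung} D. Leung, L. Man\v{c}inska, W. Matthews, M. Ozols and A. Roy. Entanglement can increase asymptotic rates of zero-error classical communication over classical channels. arXiv:1009.1195, 2010.
\bibitem{Lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25 (1979), 1--7.
\bibitem{Meiburg} A. Meiburg. Bounding the graph capacity with quantum mechanics and finite automata. arXiv:2403.10985, 2024.
\bibitem{Peeters} R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} 16 (1996), 417--431.
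\bibitem{PNA} S. Pironio, M. Navascu\'es and A. Ac\'in. Convergent relaxations of polynomial optimization problems with noncommuting variables. \emph{SIAM J. Optim.} 20 (2010), 2157--2180.
\bibitem{Shannon} C. E. Shannon. The zero error capacity of a noisy channel. \emph{IRE Trans. Inform. Theory} 2 (1956), 8--19.
\bibitem{Slofstra} W. Slofstra. The set of quantum correlations is not closed. \emph{Forum Math. Pi} 7 (2019), e1.
\end{thebibliography}

\appendix
\section{The Symplectic Graph}\label{app:graph}
We prove Lemma~\ref{lem:pattern}. Suppose the pattern has $a$ positive and $b$ negative entries. The words then form an independent set $B$ in $A^{\boxtimes a}\boxtimes\overline A^{\boxtimes b}$. Since
\[
\min(9^a7^b,\ 7^a9^b)=63^{(a+b)/2}(7/9)^{|a-b|/2},
\]
it suffices to bound $|B|$ by each of the two terms. The even-weight vectors in $\mathbb F_2^7$ form a six-dimensional space, on which the dot product is alternating and nondegenerate.

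\paragraph{The bound $9^a7^b$.}
The Lov\'asz number $\vartheta$ bounds $\alpha$ and is multiplicative under $\boxtimes$. An $r$-regular graph on $N$ vertices with least eigenvalue at least $-\mu$ has $\vartheta\le N\mu/(r+\mu)$ \cite{Lovasz}.

In $\overline A$, adjacency means $x\cdot y=1$. Every vertex has 32 neighbors. Two distinct vertices are linearly independent, so they have 16 common neighbors. The square of the adjacency matrix is thus $16I+16\,\mathbf1\mathbf1^{\mathsf T}$, and the eigenvalues on $\mathbf1^\perp$ are $\pm4$. It follows that $A$ is 30-regular, with remaining eigenvalues $3$ and $-5$. Hence
\[
\vartheta(A)\le\frac{63\cdot5}{35}=9,\qquad\vartheta(\overline A)\le\frac{63\cdot4}{36}=7,
\]
and $|B|\le9^a7^b$.

\paragraph{The bound $7^a9^b$.}
The seven vectors of weight six form a clique in $\overline A$. The symplectic group acts transitively on the vertices, so a uniformly random image of this clique contains any given vertex with probability $1/9$. Choose such an image independently for each negative position. For some choice, at least $9^{-b}|B|$ words have all their negative letters in the chosen cliques. These words are confusable at every negative position, so their positive parts are distinct and independent in $A^{\boxtimes a}$.

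Now apply Haemers' bound \cite{Haemers,Peeters}. The matrix $(1+x\cdot y)_{x,y}$ over $\mathbb F_2$ has rank at most 7, has ones on its diagonal, and vanishes on distinct nonadjacent vertices of $A$. Its $a$th Kronecker power restricts to an identity matrix on any independent set of $A^{\boxtimes a}$. Therefore $9^{-b}|B|\le7^a$. \qed

\end{document}
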